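\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\FF}{\mathcal F}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\scal}[2]{\left\langle #1\mid #2\right\rangle}
\newcommand{\Bt}{\widetilde B}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp lower bounds for stochastic strongly monotone inclusions with a biased predictor}
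\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how accurately a zero of $A+B$ in an infinite-dimensional Hilbert space can be found from $N$ unbiased samples of $B$ with variance at most $\sigma^2$. The operator $A$ is known and $\mu$-strongly monotone, $B$ is Lipschitz continuous and monotone or cocoercive, and a monotone Lipschitz surrogate of $B$ with bias at most $\delta$ can be evaluated for free. For $A=\mu\Id$, the zero surrogate and the origin as starting point, we determine the minimax mean square error over all randomized algorithms exactly, for every $N$. A Tseng type algorithm attains this value, and it guarantees at most twice this value for any other $A$, surrogate and starting point. Without cocoercivity or a bound on the Lipschitz constant, the value is $(\delta^2+\sigma^2)/(\mu^2(1+\sqrt N)^2)$ for all large $N$. Furthermore, we obtain the exact minimax error for the fixed point of a contraction observed with noise.
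\end{abstract}

\noindent{\bf Mathematics Subject Classifications (2020)}: 47H05, 62L20, 62C20, 90C15, 90C60.

\section{Introduction}
We are concerned with the inclusion
\begin{equation}\label{pb}
\text{find } p\in\HH \text{ such that } 0\in Ap+Bp,
\end{equation}
where $\HH$ is an infinite-dimensional separable real Hilbert space, $A\colon\HH\to2^{\HH}$ is maximal monotone and $\mu$-strongly monotone, and $B\colon\HH\to\HH$ is monotone, Lipschitz continuous and observed with noise. Regularized learning problems, variational inequalities and fixed point equations can be written in this form \cite{BC}.

Tseng's method \cite{Tseng} for \eqref{pb} evaluates $B$ twice per iteration. Its stochastic version, studied by V\~u \cite{Vu} and by Nguyen and Vinh \cite{NV}, reads
\begin{equation}\label{nv}
y_n=(\Id+\lambda_nA)^{-1}(w_n-\lambda_nr_n),\qquad x_{n+1}=y_n-\lambda_n(s_n-r_n).
\end{equation}
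Here $w_n$ is $x_n$ or an inertial extrapolation of it, the predictor $r_n$ estimates $Bw_n$, and the corrector $s_n$ estimates $By_n$. A notable feature of \cite{NV} is that only $s_n$ has to be unbiased. One may take $r_n=\Bt w_n$, where $\Bt$ is a cheap surrogate with $\|\Bt x-Bx\|\le\delta$ for all $x$. If $s_n$ has variance at most $\sigma^2$, then \cite[Theorem 3.8]{NV} still gives $\E\|x_n-p\|^2=\mathcal O(1/n)$ for suitable parameters, and the two errors enter the estimate through $2\delta^2+\sigma^2$.

This estimate charges a fixed, deterministic bias as if it were new noise at every step. It is natural to ask whether a better algorithm could learn the bias and remove it, and what the best possible bound is.

Known results do not answer these questions. Lower bounds for stochastic strongly convex and strongly monotone problems hold up to constant factors \cite{NY,ABRW,BSG}, and those for residuals are matched up to logarithms \cite{CSGD,Shehu}. They do not involve a surrogate. Exact minimax values are known for several noiseless problems \cite{DTe,Drori,DTa,PR}. With noise, exact bounds are known for particular methods, such as proximal stochastic gradient descent \cite{CR}. Algorithms that exploit a surrogate are analysed in \cite{CK,WMB}, under the different assumption that two Hessians are close.

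We allow any randomized algorithm that draws $N$ samples of $B$, and we give it unlimited access to $A$ and $\Bt$. Suppose that $B$ is $\beta$-cocoercive, where $\beta=0$ means monotone, and that $\|x_0-p\|\le D$. Set
\begin{equation}\label{gam}
\gamma=\frac{2\beta\mu}{1+2\beta\mu},\qquad \bar\rho=\min\{\mu^2D^2,\delta^2\},
\end{equation}
\begin{equation}\label{Phi}
\Phi_b(t)=\min_{0\le\lambda\le1}\big\{(1-\lambda)^2t+\sigma^2\lambda^2+b\lambda(\lambda-\gamma)_+\big\},
\qquad
V_N=\max_{0\le\rho\le\bar\rho}\Phi^N_{\delta^2-\rho}(\rho),
\end{equation}
where $\Phi_b^N$ is the $N$th iterate of $\Phi_b$. Our main result, Theorem \ref{lower}, is that for $A=\mu\Id$, $\Bt=0$ and $x_0=0$ the minimax mean square error equals $V_N/\mu^2$. A Tseng type algorithm attains this value. For any other $A$, $x_0$ and monotone Lipschitz $\Bt$, it guarantees at most $2V_N/\mu^2$ (Theorem \ref{upper}). For the data $A=\mu\Id$, $\Bt=0$, $x_0=0$, the formula has three consequences.
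\begin{enumerate}
\item[(1)] If $\beta=0$ and no bound on the Lipschitz constant is given, the minimax error is $(\delta^2+\sigma^2)/(\mu^2(1+\sqrt N)^2)$ for all large $N$. Bias and noise then have exactly the same price.
\item[(2)] If $B$ is monotone and $L$-Lipschitz as in \cite{NV}, with $L\ge\mu$, the bias costs as much as noise, up to constants, for the first $L/\mu$ samples. Its effect can be made to decay exponentially afterwards.
\item[(3)] If $\beta=1/L$ and $\delta\ge\mu D$, the surrogate lowers the minimax error if and only if $\delta^2+2\sigma^2<\mu(\mu+L)D^2$.
\end{enumerate}
To our knowledge, the exact value is new even when there is no surrogate.

Section 2 contains the tools that we need. In Section 3, we present the algorithm, prove the matching lower bound and derive (1)--(3). In Section 4, we apply the result to fixed points of contractions.

\section{Preliminaries}
The inner product and the norm of $\HH$ and of $\RR^d$ are written $\scal{\cdot}{\cdot}$ and $\|\cdot\|$. We write $P_W$ for the orthogonal projection onto a subspace $W$, and $t_+=\max\{t,0\}$.

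\begin{definition} Let $\mu>0$ and $\beta\ge0$.
\begin{enumerate}
\item[(1)] $A\colon\HH\to2^\HH$ is $\mu$-strongly monotone if $A-\mu\Id$ is monotone.
\item[(2)] $B\colon\HH\to\HH$ is $\beta$-cocoercive if $\scal{Bx-By}{x-y}\ge\beta\|Bx-By\|^2$ for all $x,y\in\HH$.
\end{enumerate}
\end{definition}
In particular, a $(1/L)$-cocoercive operator is monotone and $L$-Lipschitz.

\begin{lemma}[see \cite{BC}]\label{basic} The following hold.
\begin{enumerate}
\item[\rm(i)] If $A$ is maximal monotone and $B\colon\HH\to\HH$ is monotone and Lipschitz continuous, then $A+B$ is maximal monotone, and its resolvents are nonexpansive maps defined on $\HH$. If $A$ is also strongly monotone, then $A+B$ has exactly one zero.
\item[\rm(ii)] If $\varphi$ is convex and $\nabla\varphi$ is $1$-Lipschitz, then
\[
\scal{\nabla\varphi(x)}{x-x'}\ge\varphi(x)-\varphi(x')+\tfrac12\|\nabla\varphi(x)-\nabla\varphi(x')\|^2 .
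\]
\item[\rm(iii)] Let $\Delta\subset\RR^k$ be nonempty, compact and convex, and let $K$ be a linear map that is strictly monotone on $\Delta$. For each $f\in\RR^k$, there is exactly one $\theta\in\Delta$ with $\scal{f-K\theta}{\theta'-\theta}\le0$ for all $\theta'\in\Delta$.
\end{enumerate}
\end{lemma}

The next property of the Haar measure is standard; it is used, for instance, in \cite{RSF}.

\begin{lemma}\label{haar}
Let $O$ be a Haar distributed orthogonal $d\times d$ matrix. Suppose that finitely many vectors of the form $Ov$ or $O^{\top}v$ are revealed in turn, each $v$ being a Borel function of the vectors revealed before. At a given stage, let $E$ be the span of the vectors $v$ for which $Ov$ was revealed and of the revealed vectors $O^\top v$. Conditionally on what was revealed, the restriction of $O$ to $E^\perp$ is uniformly distributed among the isometries onto $(OE)^\perp$.
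\end{lemma}
\begin{proof}
We argue by induction and condition on the past. Suppose that $Ov$ is revealed next. Only the component $v'$ of $v$ in $E^\perp$ matters. Composing $O$ with an orthogonal map that fixes $E$ and $v'$ pointwise changes neither the conditional law of $O$ nor the vector $Ov$. Hence, given $Ov$, the law of the restriction of $O$ to $(E+\RR v')^\perp$ is invariant, and thus uniform. The case of $O^\top v$ is symmetric.
\end{proof}

\section{Main results}
We fix $\mu,\delta,D>0$, $\beta,\sigma\ge0$ and an integer $N\ge1$, and we use the notation \eqref{gam}--\eqref{Phi}.

\begin{assumption}\label{ass} The data $(A,\Bt,x_0)$ are known, $B$ is unknown, and the following hold.
\begin{enumerate}
\item[(A1)] $A$ is maximal monotone and $\mu$-strongly monotone, and $\Bt\colon\HH\to\HH$ is monotone and Lipschitz continuous.
\item[(A2)] $B\colon\HH\to\HH$ is Lipschitz continuous and $\beta$-cocoercive.
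\item[(A3)] $\|Bx-\Bt x\|\le\delta$ for all $x\in\HH$.
\item[(A4)] The solution $p$ of \eqref{pb} satisfies $\|x_0-p\|\le D$.
\item[(A5)] At the $n$th query point $y_n$, an oracle returns $s_n$ with $\E[s_n|\FF_n]=By_n$ and $\E[\|s_n-By_n\|^2|\FF_n]\le\sigma^2$. Here $\FF_n$ is generated by $s_1,\dots,s_{n-1}$ and the random seed of the algorithm.
\end{enumerate}
\end{assumption}

An \emph{$N$-sample algorithm} chooses each of $y_1,\dots,y_{N+1}$ as a measurable function of its seed and of the earlier samples, and returns $y_{N+1}$. These functions may depend in any way on the data and on the constants. The \emph{minimax risk} is
\[
\Risk_N(A,\Bt,x_0)=\inf_{\text{algorithms}}\ \sup_{B,\ \text{oracle}}\ \E\|y_{N+1}-p\|^2,
\]
where the supremum is taken under Assumption \ref{ass}. We call $(\mu\Id,0,0)$ the \emph{model data}.

Dividing the operators and the samples by $\mu$ replaces $(\mu,\beta,\delta,\sigma)$ with $(1,\beta\mu,\delta/\mu,\sigma/\mu)$ and $V_N$ with $V_N/\mu^2$. We therefore take $\mu=1$ in all proofs of this section. Then $\gamma=2\beta(1-\gamma)$.

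\begin{algorithm}\label{alg}
{\bf Step 0:} Choose $\lambda_1,\dots,\lambda_N\in[0,1[$. Put $\gamma_n=\min\{\lambda_n,\gamma\}$ and $\eta_n=(\lambda_n-\gamma)_+$, so that $\lambda_n=\gamma_n+\eta_n$. Set $n=1$.

\noindent{\bf Step 1:} Using only the surrogate, compute
\[
y_n=\Big(\Id+\frac{\eta_n}{\mu(1-\lambda_n)}(A+\Bt)\Big)^{-1}x_{n-1},\qquad r_n=\Bt y_n .
\]
{\bf Step 2:} Draw the sample $s_n$ at $y_n$ and compute
\[
x_n=\Big(\Id+\frac{\gamma_n}{\mu(1-\gamma_n)}A\Big)^{-1}\Big(y_n-\frac{\gamma_ns_n+\eta_n(s_n-r_n)}{\mu(1-\gamma_n)}\Big).
\]
If $n=N$, return $x_N$. Otherwise increase $n$ by one and go to Step 1. A resolvent with parameter $0$ is understood to be the identity.
\end{algorithm}

\begin{remark} We compare the algorithm with known ones.
\begin{enumerate}
\item[(1)] For $\beta=0$, it is \eqref{nv} without inertia and with two changes. The surrogate is evaluated at $y_n$, and the correcting step is shorter than the predicting step by the factor $1-\lambda_n$. Step 1 solves an auxiliary inclusion, which costs no sample.
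\item[(2)] If $\lambda_n\le\gamma$, the surrogate is not used, and the iteration is a stochastic forward-backward step \cite{RVV}.
\end{enumerate}
\end{remark}

The first lemma refines the usual estimate for Tseng's method; compare \cite[Lemma 3.4]{NV}.

\begin{lemma}\label{step}
Under Assumption \ref{ass}, Algorithm \ref{alg} satisfies
\[
\mu^2\E[\|x_n-p\|^2|\FF_n]\le(1-\lambda_n)^2\mu^2\|x_{n-1}-p\|^2+\sigma^2\lambda_n^2+b\lambda_n(\lambda_n-\gamma)_+
\]
with $b=\delta^2$. For the model data, the same holds with $b=\delta^2-\mu^2\|p\|^2$.
\end{lemma}
\begin{proof}
Write $A=\Id+A_0$ with $A_0$ monotone, and let $a^*=-p-Bp\in A_0p$. Step 1 gives
\[
(1-\lambda_n)(x_{n-1}-y_n)=\eta_n(y_n+a+r_n),
\]
where $a\in A_0y_n$ if $\eta_n>0$, and where we take $a=a^*$ if $\eta_n=0$. Put
\[
z=(1-\gamma_n)(y_n-p),\qquad \alpha=a-a^*,\qquad e=By_n-Bp,\qquad v=By_n-r_n .
\]
Since $p+a+r_n=\alpha+e-v$, we have
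\begin{equation}\label{idX}
(1-\lambda_n)(x_{n-1}-p)=z+\eta_n(\alpha+e-v).
\end{equation}
Step 2 gives, with $a'\in A_0x_n$ if $\gamma_n>0$ and $a'=a^*$ otherwise,
\[
x_n-p+\gamma_n(a'-a^*)=z-\gamma_ne-\eta_nv-\lambda_n(s_n-By_n).
\]
By the monotonicity of $A_0$ and (A5),
\[
\E[\|x_n-p\|^2|\FF_n]\le\|z-\gamma_ne-\eta_nv\|^2+\sigma^2\lambda_n^2 .
\]
Next, $\scal z\alpha\ge0$ and $2\scal ze\ge2\beta(1-\gamma_n)\|e\|^2\ge\gamma_n\|e\|^2$. Hence
\begin{align*}
\|z-\gamma_ne&-\eta_nv\|^2-\|z+\eta_n(\alpha+e-v)\|^2\\
&=-2\lambda_n\scal ze-2\eta_n\scal z\alpha+\|\gamma_ne+\eta_nv\|^2-\eta_n^2\|\alpha+e-v\|^2\\
&\le\lambda_n\eta_n\|v\|^2-\gamma_n\eta_n\|e-v\|^2-\eta_n^2\|\alpha+e-v\|^2 .
\end{align*}
Together with \eqref{idX}, this yields
\begin{align}\label{fine}
\E[\|x_n-p\|^2|\FF_n]\le{}&(1-\lambda_n)^2\|x_{n-1}-p\|^2+\sigma^2\lambda_n^2+\lambda_n\eta_n\|v\|^2\notag\\
&-\gamma_n\eta_n\|e-v\|^2-\eta_n^2\|\alpha+e-v\|^2 .
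\end{align}
The first claim follows from $\|v\|\le\delta$. For the model data, $\alpha=0$ and $e-v=-Bp=p$, so the last two terms add up to $-\lambda_n\eta_n\|p\|^2$.
\end{proof}

For $\lambda\in[0,1]^N$, set $m_k=\prod_{j=k+1}^N(1-\lambda_j)$ for $0\le k\le N$, so that $m_N=1$. Iterating the bound of Lemma \ref{step} from the initial value $\rho$ gives
\[
F(\lambda,\rho,b)=\rho m_0^2+\sum_{k=1}^Nm_k^2\big(\sigma^2\lambda_k^2+b\lambda_k(\lambda_k-\gamma)_+\big).
\]
Each step of this recursion is nondecreasing in the previous value. Therefore
\[
\min_\lambda F(\lambda,\rho,b)=\Phi_b^N(\rho),
\]
and this quantity is continuous in $(\rho,b)$. We now describe the minimizer. Its multipliers $b_k$ will define the hard instance. Let $\chi(\lambda)=\lambda-\gamma(1+\lambda)/2$.

\begin{lemma}\label{scalar}
Let $\rho>0$, $b\ge0$ and $\sigma^2+b>0$, and put $t_k=\Phi_b^k(\rho)$. Then $t_0\ge t_1\ge\dots\ge t_N>0$, and $F(\cdot,\rho,b)$ has a unique minimizer $\lambda$, which lies in $]0,1[^N$. With $\ell_k=\lambda_k/(1-\lambda_k)$ and $u_k=m_k-m_{k-1}$, the following hold.
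\begin{enumerate}
\item[\rm(i)] There are numbers $b\ge b_1\ge\dots\ge b_N\ge0$ such that
\begin{equation}\label{tk}
t_{k-1}=\sigma^2\ell_k+b_k\chi(\ell_k),\qquad t_k=\sigma^2\lambda_k+b_k\chi(\lambda_k),
\end{equation}
and $\chi(\lambda_k)\ge0$ whenever $b_k>0$.
\item[\rm(ii)] $0<u_1\le u_2\le\dots\le u_N$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $t>0$, the function minimized in the definition of $\Phi_b(t)$ is strictly convex. Its slope is negative at $0$ and positive at $1$, so it has a unique minimizer, which lies in $]0,1[$. It follows that $0<\Phi_b(t)\le t$ and that $\Phi_b$ is strictly increasing. Hence the only minimizer of $F(\cdot,\rho,b)$ is obtained by taking as $\lambda_k$ the minimizer for $t=t_{k-1}$.

(i) The optimality condition for $\lambda_k$ is
\begin{equation}\label{kkt}
(1-\lambda_k)t_{k-1}=\sigma^2\lambda_k+b_k(\lambda_k-\gamma/2)
\end{equation}
for some $b_k\in[0,b]$, with $b_k=b$ if $\lambda_k>\gamma$ and $b_k=0$ if $\lambda_k<\gamma$. Dividing by $1-\lambda_k$ gives the first identity in \eqref{tk}. Substituting \eqref{kkt} into
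\[
t_k=(1-\lambda_k)^2t_{k-1}+\sigma^2\lambda_k^2+b_k\lambda_k(\lambda_k-\gamma)
\]
gives the second. If $b_k>0$, then $\lambda_k\ge\gamma$ and $\chi(\lambda_k)\ge\chi(\gamma)\ge0$.

Suppose that $b_{k+1}>b_k$. Then $\lambda_{k+1}\ge\gamma\ge\lambda_k>0$, and \eqref{kkt} gives
\[
(1-\gamma)t_k\ge\gamma(\sigma^2+b_{k+1}/2)>\gamma(\sigma^2+b_k/2)\ge(1-\gamma)t_{k-1}.
\]
This contradicts $t_k\le t_{k-1}$.

(ii) By (i),
\[
\sigma^2\ell_{k+1}+b_{k+1}\chi(\ell_{k+1})=t_k\ge\sigma^2\lambda_k+b_{k+1}\chi(\lambda_k).
\]
Since $t_k>0$, we have $\sigma^2+b_{k+1}>0$. As $\chi$ is strictly increasing, we get $\ell_{k+1}\ge\lambda_k$. Finally, $u_k=\lambda_km_k$ and $u_{k+1}=\ell_{k+1}m_k$.
\end{proof}

\begin{theorem}\label{upper}
Under Assumption \ref{ass}, the following bounds hold. Both are achieved by Algorithm \ref{alg} with suitable steps.
\begin{enumerate}
\item[\rm(i)] For the model data, $\mu^2\Risk_N(\mu\Id,0,0)\le V_N$.
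\item[\rm(ii)] For all data,
\[
\mu^2\Risk_N(A,\Bt,x_0)\le\Phi_{\delta^2}^N(\bar\rho)\le(1+\bar\rho/\delta^2)V_N\le2V_N .
\]
Here the algorithm is started at the zero of $A+\Bt$ if $\delta<\mu D$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The function $G(\lambda,\rho)=F(\lambda,\rho,\delta^2-\rho)$ is affine in $\rho$. We have $\|p\|=\|Bp\|\le\delta$, so $\|p\|^2\le\bar\rho$. Lemma \ref{step} gives $\E\|x_N-p\|^2\le G(\lambda,\|p\|^2)$.

Let $\rho^*$ attain the maximum in \eqref{Phi}. This maximum is positive by Lemma \ref{scalar}. Thus $\rho^*>0$ and $\sigma^2+\delta^2-\rho^*>0$, and $G(\cdot,\rho^*)$ has a unique minimizer $\lambda^*\in\left]0,1\right[^N$. Fix $\rho\in[0,\bar\rho]$. For $\tau\in\left]0,1\right[$, let $\lambda^\tau$ minimize $G(\cdot,(1-\tau)\rho^*+\tau\rho)$. Then
\[
V_N\ge(1-\tau)G(\lambda^\tau,\rho^*)+\tau G(\lambda^\tau,\rho)\ge(1-\tau)V_N+\tau G(\lambda^\tau,\rho),
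\]
so $G(\lambda^\tau,\rho)\le V_N$. By compactness and uniqueness, $\lambda^\tau\to\lambda^*$ as $\tau\to0$. Hence $G(\lambda^*,\rho)\le V_N$ for all $\rho\in[0,\bar\rho]$.

(ii) Since $\Bt p-Bp\in(A+\Bt)p$, the zero of $A+\Bt$ is within distance $\delta$ of $p$. The squared initial error is therefore at most $\bar\rho$, and Lemma \ref{step} gives the first inequality. Put $\nu=\delta^2/(\delta^2+\bar\rho)$. Then $\delta^2-\nu\bar\rho=\nu\delta^2$, and so
\[
V_N\ge\min_\lambda F(\lambda,\nu\bar\rho,\nu\delta^2)\ge\nu\,\Phi_{\delta^2}^N(\bar\rho).\qedhere
\]
\end{proof}

We turn to the lower bound. In the next two lemmas, $\mu=1$, $\rho\in\left]0,\bar\rho\right[$ is fixed, $b=\delta^2-\rho$, and $t_k,b_k,m_k,u_k$ are those of Lemma \ref{scalar}. We first construct a solution $\bar p$ and operator values $g_1,\dots,g_N$ that are as uninformative about $\bar p$ as Lemma \ref{step} permits.

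\begin{lemma}\label{vectors}
There are vectors $\bar p,g_1,\dots,g_N\in\RR^{N+1}$ such that, with $g_{N+1}=-\bar p$, the following hold for indices in $\{1,\dots,N+1\}$.
\begin{enumerate}
\item[\rm(i)] $\|\bar p\|^2=\rho$, $\|g_k\|\le\delta$, and $\scal{g_k}{\bar p}+\beta\|g_k-g_{N+1}\|^2=-\rho$.
\item[\rm(ii)] If $j<n<k$, then $\scal{g_k-g_n}{g_j}=0$ and $\|g_k-g_j\|\ge\|g_k-g_n\|$.
\item[\rm(iii)] If $\bar g_n$ is a convex combination of $g_1,\dots,g_n$ for each $n\le N$, then
\[
(\forall w\in\RR^N)\qquad\Big\|\bar p-\sum_{n=1}^Nw_n\bar g_n\Big\|^2+\sigma^2\|w\|^2\ge t_N .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q$ be the symmetric tridiagonal matrix defined by
\[
\scal{Qz}z=\rho z_0^2+\sum_{k=1}^Nb_k(z_k-z_{k-1})\big((1-\gamma)z_k-z_{k-1}\big),\qquad z=(z_0,\dots,z_N).
\]
Its off-diagonal entries are $-b_k(1-\gamma/2)$. Let $m=(m_0,\dots,m_N)$. By \eqref{tk}, the $k$th summand contributes
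\[
b_km_k\chi(\lambda_k)=m_kt_k-\sigma^2u_k\quad\text{and}\quad-b_km_{k-1}\chi(\ell_k)=-m_{k-1}t_{k-1}+\sigma^2u_k
\]
to $(Qm)_k$ and to $(Qm)_{k-1}$, respectively. With $u_0=0$, we obtain
\begin{equation}\label{Qm}
(Qm)_k=\sigma^2(u_{k+1}-u_k)\quad(0\le k<N),\qquad(Qm)_N=t_N-\sigma^2u_N=b_N\chi(\lambda_N).
\end{equation}
All these numbers are nonnegative by Lemma \ref{scalar}. The identity
\[
\scal{Qz}z=\sum_{k=0}^N(Qm)_k\frac{z_k^2}{m_k}+\sum_{k=1}^Nb_k\Big(1-\frac\gamma2\Big)m_km_{k-1}\Big(\frac{z_k}{m_k}-\frac{z_{k-1}}{m_{k-1}}\Big)^2
\]
then shows that $Q$ is positive semidefinite.

Define $\bar p,c_1,\dots,c_N$ and $g_k=c_k-\bar p$ by
\begin{equation}\label{root}
Q^{1/2}z=z_0\bar p+\sum_{k=1}^N(z_k-z_{k-1})c_k=z_N\bar p+\sum_{k=1}^N(z_k-z_{k-1})g_k ,
\end{equation}
and put $c_{N+1}=0$ and $b_{N+1}=0$. Expanding $\scal{Qz}z$ in the variables $z_0$ and $z_k-z_{k-1}$, we find
\[
\|\bar p\|^2=\rho,\qquad\|c_k\|^2=(1-\gamma)b_k,\qquad\scal{c_k}{\bar p}=\scal{c_k}{c_j}=-\frac{\gamma b_k}2=-\beta\|c_k\|^2\quad(j<k).
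\]
Thus $\|g_k\|^2=b_k+\rho\le\delta^2$, and (i) follows. For $j<k$, we get $\scal{c_k}{g_j}=0$ and $\|g_k-g_j\|^2=(1-\gamma)b_j+b_k$. Since $(b_j)$ is nonincreasing, this proves (ii).

For (iii), let $\pi=Q^{1/2}m=\bar p+\sum_{k\le N}u_kg_k$. By \eqref{Qm},
\[
\scal{\pi}{Q^{1/2}z}=t_Nz_N-\sigma^2\sum_{k=1}^Nu_k(z_k-z_{k-1}).
\]
Comparing with \eqref{root}, we get
\[
\scal\pi{\bar p}=t_N,\qquad\scal\pi{g_k}=-\sigma^2u_k\quad(k\le N),\qquad\|\pi\|^2=t_N-\sigma^2\sum_{k=1}^Nu_k^2 .
\]
By Lemma \ref{scalar}(ii), $\scal\pi{\bar g_n}=-\sigma^2\bar u_n$ for some $\bar u_n\in[0,u_n]$. Using $\|x\|^2\ge2\scal\pi x-\|\pi\|^2$, we see that the left-hand side in (iii) is at least
\[
t_N+\sigma^2\sum_{n=1}^N\big(u_n^2+2w_n\bar u_n+w_n^2\big)\ge t_N+\sigma^2\sum_{n=1}^N(u_n^2-\bar u_n^2)\ge t_N.\qedhere
\]
\end{proof}

Next we build an operator that discloses the vectors $g_k$ one at a time, even to queries of very large norm. We regard $\RR^{N+1}$ as a subspace of $\RR^d$, and $\Delta$ denotes the simplex of probability vectors indexed by $1,\dots,N+1$.

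\begin{lemma}\label{operator}
For every $\varepsilon>0$ and $d>N+1$, there are $\kappa\in\left]0,1\right]$, a map $\theta\colon\RR^d\to\Delta$ and an operator $B\colon\RR^d\to\RR^d$ with the following properties.
\begin{enumerate}
\item[\rm(i)] $B$ is Lipschitz continuous and $\beta$-cocoercive, and $\|Bx\|\le\delta$ for all $x$. If $\beta=0$, then $B$ is the gradient of a convex function.
\item[\rm(ii)] $Bx-\kappa\sum_k\theta_k(x)g_k$ is a multiple of $x$.
\item[\rm(iii)] If $\scal{g_k-g_n}x\le\varepsilon\|x\|/4$ for all $k>n$, then $\theta_k(x)=0$ for all $k>n$.
\item[\rm(iv)] The zero $p_\varepsilon$ of $\Id+B$ tends to $\bar p$ as $\varepsilon\to0$, uniformly in $d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi(x)=\sqrt{1+\|x\|^2}$. This function is convex, and $\nabla\varphi(x)=x/\varphi(x)$ is $1$-Lipschitz with norm at most $1$. Put $\varepsilon_k=(N+1-k)\varepsilon$ and
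\[
f_k(x)=\scal{g_k}x+\varepsilon_k\varphi(x),\qquad(K\theta)_k=\frac\varepsilon2\theta_k-\beta\sum_{j>k}\theta_j\|g_j-g_k\|^2 .
\]
If $\sum_kh_k=0$, then $-\sum_{k<j}h_kh_j\|g_j-g_k\|^2=\|\sum_kh_kg_k\|^2$, and so
\begin{equation}\label{Kh}
\scal{Kh}h=\frac\varepsilon2\|h\|^2+\beta\Big\|\sum_kh_kg_k\Big\|^2 .
\end{equation}
By Lemma \ref{basic}(iii), there is a unique $\theta(x)\in\Delta$ with
\begin{equation}\label{vi}
(\forall\theta'\in\Delta)\qquad\scal{f(x)-K\theta(x)}{\theta'-\theta(x)}\le0 .
\end{equation}
With $\bar\varepsilon(x)=\sum_k\theta_k(x)\varepsilon_k\in[0,N\varepsilon]$, define
\[
B^\circ x=\sum_k\theta_k(x)\nabla f_k(x)=\sum_k\theta_k(x)g_k+\bar\varepsilon(x)\nabla\varphi(x).
\]
We shall take $B=\kappa B^\circ$, so that (ii) holds.

(i) Let $x,x'\in\RR^d$, $h=\theta(x)-\theta(x')$, $\zeta=\nabla\varphi(x)-\nabla\varphi(x')$ and $S=\scal{B^\circ x-B^\circ x'}{x-x'}$. By Lemma \ref{basic}(ii), \eqref{vi} and \eqref{Kh},
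\[
S\ge\scal h{f(x)-f(x')}+\frac{\bar\varepsilon(x)}2\|\zeta\|^2\ge\beta\Big\|\sum_kh_kg_k\Big\|^2+\frac\varepsilon2\|h\|^2+\frac{\bar\varepsilon(x)}2\|\zeta\|^2 .
\]
On the other hand,
\[
B^\circ x-B^\circ x'=\sum_kh_kg_k+\Big(\sum_kh_k\varepsilon_k\Big)\nabla\varphi(x')+\bar\varepsilon(x)\zeta .
\]
The sum of the last two terms has norm at most $C\sqrt{\varepsilon S}$, where $C=\sqrt2(N^{3/2}+N^{1/2})$. The first term has norm at most $\delta\sqrt{2(N+1)S/\varepsilon}$. Hence $B^\circ$ is cocoercive with some positive constant, and so it is Lipschitz continuous. Since $\beta\|\sum_kh_kg_k\|^2\le S$, we also have
\[
\beta\|B^\circ x-B^\circ x'\|^2\le(1+C\sqrt{\beta\varepsilon})^2S,\qquad\|B^\circ x\|\le\delta+N\varepsilon .
\]
It suffices to take $\kappa=\min\{(1+C\sqrt{\beta\varepsilon})^{-2},\ \delta/(\delta+N\varepsilon)\}$. If $\beta=0$, then $B^\circ$ is the gradient of the convex function $x\mapsto\max_{\theta\in\Delta}\{\scal\theta{f(x)}-\varepsilon\|\theta\|^2/4\}$.

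(iii) By \eqref{vi}, $\theta=\theta(x)$ is supported on the indices that maximize $f_k(x)-(K\theta)_k$. Let $k>n$. Lemma \ref{vectors}(ii) gives $\sum_{j>n}\theta_j\|g_j-g_n\|^2\ge\sum_{j>k}\theta_j\|g_j-g_k\|^2$. Therefore
\[
\big(f_n(x)-(K\theta)_n\big)-\big(f_k(x)-(K\theta)_k\big)\ge-\frac\varepsilon4\|x\|+\varepsilon\varphi(x)-\frac\varepsilon2>0 .
\]

(iv) Let $\theta^0=(0,\dots,0,1)$ and $h=\theta(x)-\theta^0$. By Lemma \ref{vectors}(i), all entries of $f(\bar p)-K\theta^0$ lie in $[-\rho-\varepsilon/2,\,-\rho+N\varepsilon\varphi(\bar p)]$. Thus $\scal{f(\bar p)-K\theta^0}h\le C'\varepsilon$, where $C'=N\varphi(\bar p)+1/2$. By \eqref{vi} and \eqref{Kh}, $\scal{f(x)}h\ge\scal{K\theta(x)}h\ge\scal{K\theta^0}h$. The $f_k$ are convex and $f_{N+1}=-\scal{\bar p}\cdot$, so
\[
\scal{B^\circ x+\bar p}{x-\bar p}\ge\scal h{f(x)-f(\bar p)}\ge-C'\varepsilon .
\]
At $x=p_\varepsilon$, we have $B^\circ x=-x+(1-\kappa)B^\circ x$. Hence
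\[
\|p_\varepsilon-\bar p\|^2\le C'\varepsilon+(1-\kappa)(\delta+N\varepsilon)\|p_\varepsilon-\bar p\| .
\]
Since $C'$ and $\kappa$ do not depend on $d$, and $\kappa\to1$ as $\varepsilon\to0$, the claim follows.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{lower}
For all $\mu,\delta,D>0$, $\beta,\sigma\ge0$ and $N\ge1$, the minimax risk for the model data is
\[
\Risk_N(\mu\Id,0,0)=\frac{V_N}{\mu^2}.
\]
The value is unchanged if the errors $s_n-By_n$ are required to be i.i.d.\ Gaussian with a law that does not depend on the query. For $\beta=0$, it is also unchanged if $B$ is required to be the gradient of a convex function.
\end{theorem}
\begin{proof}
By Theorem \ref{upper}(i) and continuity in $\rho$, it is enough to show that every algorithm has worst-case risk at least $t_N=\Phi^N_{\delta^2-\rho}(\rho)$ for each $\rho\in\left]0,\bar\rho\right[$. Take $\varepsilon$ so small that $\|p_\varepsilon\|\le D$ for all $d$. Take $0<\tau\le\min\{1/2,\varepsilon/(16\delta)\}$ and $d>2N+1$. We identify $\RR^d$ with a subspace of $\HH$ and write $\Pi$ for the projection onto it.

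Let $B$ be given by Lemma \ref{operator}. Let $\xi_1,\dots,\xi_N$ be i.i.d.\ centered isotropic Gaussian vectors in the orthogonal complement of $\RR^{N+1}$ in $\RR^d$, with $\E\|\xi_n\|^2=\sigma^2$. For an orthogonal matrix $O$, set
\[
B_Ox=OB(O^\top\Pi x),\qquad s_n=B_Oy_n+O\xi_n .
\]
Each such instance satisfies Assumption \ref{ass} and the additional requirements of the theorem, and its solution is $Op_\varepsilon$. We draw $O$ from the Haar measure, independently of the $\xi_n$ and of the seed, and we bound the average risk from below.

Put $\hat y_n=O^\top\Pi y_n$, $\hat s_n=B\hat y_n+\xi_n$ and $E_n=\spa\{\hat y_j,\hat s_j:j\le n\}$. For $n\le N+1$, let $\omega_n$ be the normalized component of $\hat y_n$ orthogonal to $E_{n-1}$, with $\omega_n=0$ if this component vanishes. The nonzero $\omega_n$ are orthonormal. Let $\Omega$ be their span, and let $W=\RR^{N+1}+\spa\{\xi_1,\dots,\xi_N\}$.

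Condition on the seed and on all the $\xi_n$. The run of the algorithm then consists in revealing, in turn, $\hat y_n=O^\top\Pi y_n$ and $s_n=O\hat s_n$. By Lemma \ref{haar}, given the past, $\omega_n$ is either zero or uniform on the unit sphere of $E_{n-1}^\perp$. Hence
\[
\E\|P_W\omega_n\|^2\le\frac{2N+1}{d-2N}.
\]
Moreover, the Gram matrix of the $\xi_n$ tends in probability to $\sigma^2$ times the identity as $d\to\infty$. Thus, with probability tending to one,
\begin{equation}\label{good}
(\forall\omega\in\Omega)\ \ \|P_W\omega\|\le\tau\|\omega\|,\qquad(\forall w\in\RR^N)\ \ \Big\|\sum_nw_n\xi_n\Big\|^2\ge(1-\tau)\sigma^2\|w\|^2 .
\end{equation}
We work on this event. If $x=z+\omega$ with $z\in W$ and $\omega\in\Omega$, then $\|x\|\ge\|\omega-P_W\omega\|\ge\|\omega\|/2$, and so
\begin{equation}\label{proj}
\|P_Wx-z\|\le2\tau\|x\| .
\end{equation}

Let $\bar g_n=\sum_k\theta_k(\hat y_n)g_k$ and $z_n=\kappa\bar g_n+\xi_n\in W$. By Lemma \ref{operator}(ii), $\hat s_n-z_n$ is a multiple of $\hat y_n$. It follows by induction that
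\begin{equation}\label{span}
\hat y_n\in\spa\{z_1,\dots,z_{n-1}\}+\Omega\qquad(n\le N+1).
\end{equation}
We claim that $\theta(\hat y_n)$ is supported on $\{1,\dots,n\}$ for every $n\le N$. Suppose that this holds for all smaller indices, and let $k>n$. The vector $g_k-g_n$ lies in $W$ and, by Lemma \ref{vectors}(ii), it is orthogonal to $z_1,\dots,z_{n-1}$. From \eqref{proj} and \eqref{span}, we get
\[
\scal{g_k-g_n}{\hat y_n}\le4\delta\tau\|\hat y_n\|\le\varepsilon\|\hat y_n\|/4 .
\]
Lemma \ref{operator}(iii) now proves the claim.

Finally, write $\hat y_{N+1}=z+\omega$ with $z=\sum_nw_nz_n$ and $\omega\in\Omega$. By \eqref{good}, $\kappa\le1$ and Lemma \ref{vectors}(iii) applied to $\kappa w$,
\[
\|\bar p-z\|^2=\Big\|\bar p-\sum_n\kappa w_n\bar g_n\Big\|^2+\Big\|\sum_nw_n\xi_n\Big\|^2\ge(1-\tau)t_N .
\]
Since $\bar p\in W$ and $\|\bar p\|\le\delta$, \eqref{proj} gives $\|\hat y_{N+1}-\bar p\|\ge\|\bar p-z\|-2\tau(\|\hat y_{N+1}-\bar p\|+\delta)$. Consequently,
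\[
\|y_{N+1}-Op_\varepsilon\|\ge\|\hat y_{N+1}-p_\varepsilon\|\ge\frac{\sqrt{(1-\tau)t_N}-2\tau\delta}{1+2\tau}-\|p_\varepsilon-\bar p\| .
\]
Letting $d\to\infty$, then $\tau\to0$ and then $\varepsilon\to0$, we conclude that the worst-case risk is at least $t_N$.
\end{proof}

\begin{remark} We comment on Theorem \ref{lower} and on its proof.
\begin{enumerate}
\item[(1)] The lower bound applies to \eqref{nv} with $r_n=\Bt w_n$, for any step sizes, inertia or averaging, adaptive or not. Moving $\mu\Id$ from $A$ into both $B$ and $\Bt$ gives the same bound in the other case of \cite[Theorem 3.8]{NV}, where the sampled operator is the strongly monotone one.
\item[(2)] The optimal steps pass through at most three phases. We have $\lambda_k>\gamma$ while $t_{k-1}>\beta\mu(2\sigma^2+b)$, then $\lambda_k=\gamma$, and $\lambda_k<\gamma$ once $t_{k-1}<2\beta\mu\sigma^2$. By \eqref{tk}, $1/\lambda_{k+1}=1+1/\lambda_k$ within the first and the last phase. The surrogate is used only in the first.
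\item[(3)] Instances that disclose one direction per query go back to \cite{NY}, and random rotations are used against randomized algorithms in \cite{WS,CDHS}. The idea of building an exact worst case from a Gram matrix and extending it by a problem over the simplex is due to Drori and Taylor \cite{Drori,DTa}, for noiseless minimization. Our additions are the nonsymmetric matrix $K$ and Lemma \ref{vectors}(iii). The latter shows that resampling values already disclosed never helps, because the weights $u_k$ are nondecreasing.
\item[(4)] The proof needs a large dimension, and it uses the fact that each sample is taken at one point with new noise. We make no claim about a fixed dimension, or about oracles that evaluate one sample at several points.
\end{enumerate}
\end{remark}

We now derive the three consequences stated in the introduction.

\begin{corollary}\label{mono}
Let $\beta=0$ and $\rho=\min\{\bar\rho,\ (\delta^2+\sigma^2)/(1+\sqrt N)\}$. Then
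\[
\mu^2\Risk_N(\mu\Id,0,0)=\Big(\frac1\rho+\frac N{\delta^2+\sigma^2-\rho}\Big)^{-1}.
\]
In particular, if $(1+\sqrt N)\bar\rho\ge\delta^2+\sigma^2$, then
\[
\Risk_N(\mu\Id,0,0)=\frac{\delta^2+\sigma^2}{\mu^2(1+\sqrt N)^2}.
\]
\end{corollary}
\begin{proof}
For $\gamma=0$, we have $1/\Phi_b(t)=1/t+1/(\sigma^2+b)$. The convex function $\rho\mapsto1/\rho+N/(\delta^2+\sigma^2-\rho)$ is smallest at $\rho=(\delta^2+\sigma^2)/(1+\sqrt N)$.
\end{proof}

\begin{corollary}\label{lip}
Let $L\ge\mu$, and let $\Risk_N^L$ be the minimax risk when {\rm(A2)} is replaced by the condition that $B$ is monotone and $L$-Lipschitz. Put
\[
\mathcal E(a)=\min\Big\{\bar\rho,\frac{\sigma^2}N\Big\}+e^{-aN\mu/L}\min\Big\{\bar\rho,\frac{\delta^2}N\Big\}.
\]
Then $\mu^2\Risk_N^L\ge\mathcal E(4)/8$ for the model data, and $\mu^2\Risk_N^L\le117\,\mathcal E(1/18)$ for all data.
\end{corollary}
\begin{proof}
For the lower bound, we use Theorem \ref{lower} with $\beta=1/L$. Take $\rho=\bar\rho/2$ and $b=\delta^2-\rho\ge\delta^2/2$. Dropping the term with $b$ in \eqref{Phi} gives
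\[
V_N\ge\frac{\rho\sigma^2}{\sigma^2+N\rho}\ge\frac14\min\Big\{\bar\rho,\frac{\sigma^2}N\Big\}.
\]
Now drop the term with $\sigma$ instead. For $\lambda'=(\lambda-\gamma)_+/(1-\gamma)$, we have $1-\lambda\ge(1-\gamma)(1-\lambda')$ and $\lambda(\lambda-\gamma)_+\ge(1-\gamma)^2\lambda'^2$. Hence $\Phi_b(t)\ge(1-\gamma)^2(1/t+1/b)^{-1}$, and
\[
V_N\ge(1-\gamma)^{2N}\Big(\frac1\rho+\frac Nb\Big)^{-1}\ge\frac14e^{-4N/L}\min\Big\{\bar\rho,\frac{\delta^2}N\Big\}.
\]
Averaging the two estimates proves the first claim.

For the upper bound, suppose first that $N\le4$ or $\sigma^2/N\ge\bar\rho$. Then the starting point of Theorem \ref{upper}(ii) has squared error at most $\bar\rho\le5\,\mathcal E(1/18)$. Otherwise, let $n=\lfloor N/5\rfloor\ge N/9$. By Theorem \ref{upper}(ii) with $\beta=0$, the first $n$ samples yield a point with mean square error at most
\[
e_0=\min\{\bar\rho,\delta^2/n\}+\sigma^2/n .
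\]
From there on, we use two samples per iteration, $r$ at $x$ and $s$ at $y$:
\[
y=\Big(\Id+\frac\lambda{1-\lambda}A\Big)^{-1}\Big(x-\frac\lambda{1-\lambda}r\Big),\qquad x^+=y-\lambda(s-r),\qquad0<\lambda\le\frac1{2L}.
\]
The proof of \eqref{fine} applies to any predictor known before $s$ is drawn. We use it with $\gamma_n=0$ and $\eta_n=\lambda$. By \eqref{idX}, the last term of \eqref{fine} is $-\|x-y-\lambda(x-p)\|^2$. Also,
\begin{align*}
\lambda^2\|By-r\|^2&\le\tfrac12\|x-y\|^2+2\lambda^2\|r-Bx\|^2\\
&\le\|x-y-\lambda(x-p)\|^2+\lambda^2\|x-p\|^2+2\lambda^2\|r-Bx\|^2 .
\end{align*}
Since $\lambda\le1/2$, we obtain
\[
\E\|x^+-p\|^2\le(1-\lambda)\E\|x-p\|^2+3\lambda^2\sigma^2 .
\]
After $n$ iterations with $\lambda=1/(2L)$, the error is at most $e^{-n/(2L)}e_0+3\sigma^2/(2L)$. We then perform $n$ iterations with $\lambda=2/(k+4L)$ for $k=0,\dots,n-1$. By induction, the error after $k$ of them is at most $e^{-n/(2L)}e_0+12\sigma^2/(k+4L)$. We have used $5n\le N$ samples, and the final error is at most
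\[
e^{-n/(2L)}\min\{\bar\rho,\delta^2/n\}+13\sigma^2/n\le117\,\mathcal E(1/18).\qedhere
\]
\end{proof}

\begin{corollary}\label{nosur}
Let $\beta=1/L>0$ and $\Phi_\infty(t)=\min_{0\le\lambda\le\gamma}\{(1-\lambda)^2t+\sigma^2\lambda^2\}$.
\begin{enumerate}
\item[\rm(i)] We have $V_N\le\Phi_\infty^N(\mu^2D^2)$, with equality if and only if
\begin{equation}\label{thr}
\delta\ge\mu D\quad\text{and}\quad\delta^2+2\sigma^2\ge\mu(\mu+L)D^2 .
\end{equation}
\item[\rm(ii)] If {\rm(A3)} is dropped, the minimax risk for $A=\mu\Id$ and $x_0=0$ is $\Phi_\infty^N(\mu^2D^2)/\mu^2$. For every $A$ as in {\rm(A1)} and every $x_0$, this bound is guaranteed by Algorithm \ref{alg} with
\[
\lambda_n=\min\Big\{\gamma,\frac{t_{n-1}}{t_{n-1}+\sigma^2}\Big\},\qquad t_n=\Phi_\infty^n(\mu^2D^2).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(i) We have $\Phi_b\le\Phi_\infty$, and $\Phi_\infty$ is strictly increasing. For $\rho\le\bar\rho$ and $b=\delta^2-\rho$, it follows that
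\[
\Phi_b^N(\rho)\le\Phi_\infty^{N-1}(\Phi_b(\rho))\le\Phi_\infty^N(\rho)\le\Phi_\infty^N(D^2).
\]
Equality throughout requires $\rho=D^2\le\delta^2$ and $\Phi_b(\rho)=\Phi_\infty(\rho)$. For $t>0$, we have $\Phi_b(t)=\Phi_\infty(t)$ exactly when the function minimized in \eqref{Phi} has a nonnegative right derivative at $\gamma$, that is, when $Lt\le2\sigma^2+b$. For $t=D^2$ and $b=\delta^2-D^2$, this is the second condition in \eqref{thr}. Conversely, if this inequality holds for $t=D^2$, it holds for all later iterates, since they do not increase.

(ii) With these steps, $\eta_n=0$, so \eqref{fine} gives the upper bound without (A3). The lower bound follows from Theorem \ref{lower} and (i), with $\delta$ so large that \eqref{thr} holds.
\end{proof}

\begin{remark} The corollaries relate to earlier results as follows.
\begin{enumerate}
\item[(1)] By Corollary \ref{mono}, a bound of the form $(C_1\delta^2+C_2\sigma^2)/(\mu^2N)$ that is valid for all Lipschitz constants must have $C_1\ge1$ and $C_2\ge1$. This is so even for convex minimization, the setting of \cite[Corollary 3.10]{NV}. Theorem \ref{upper}(ii) gives $C_1=C_2=1$ for all data.
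\item[(2)] If $\sigma^2\ge\sqrt N\delta^2$ and $\delta\le\mu D$, Corollary \ref{mono} gives $V_N=(1/\delta^2+N/\sigma^2)^{-1}$. This is the classical high-dimensional risk of estimating a Gaussian mean in a ball \cite{Pinsker}, which corresponds to a constant $B$. If $\sigma^2<\sqrt N\delta^2$ and $\delta\le\mu D$, the inclusion is strictly harder than that estimation problem.
\item[(3)] For $\delta\to\infty$, Corollary \ref{lip} reduces to the familiar sum of a statistical term and an exponentially decaying term; see, for example, \cite{BSG}.
\end{enumerate}
\end{remark}

\section{Fixed point problem}
We finally apply Corollary \ref{nosur} to a basic problem of stochastic approximation, in which there is no surrogate.

\begin{problem}\label{fp}
Let $q\in\left]0,1\right[$, $D>0$, $\sigma\ge0$ and $x_0\in\HH$ be given. An unknown map $T\colon\HH\to\HH$ is $q$-Lipschitz, and its fixed point $p$ satisfies $\|x_0-p\|\le D$. At each query $y_n$, an oracle returns a conditionally unbiased estimate $\widehat T_n$ of $Ty_n$ with conditional variance at most $\sigma^2$. The task is to estimate $p$ from $N$ queries.
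\end{problem}

\begin{theorem}\label{fixed}
Set $e_0=D^2$ and
\[
e_n=\begin{cases}
q^2e_{n-1}+\sigma^2&\text{if } q(1-q)e_{n-1}\ge\sigma^2,\\[1mm]
\Big(\dfrac1{e_{n-1}}+\dfrac{(1-q)^2}{\sigma^2}\Big)^{-1}&\text{otherwise.}
\end{cases}
\]
For every $N\ge1$, the minimax mean square error of Problem \ref{fp} over all randomized algorithms equals $e_N$. It is attained, for all $N$ simultaneously, by the iteration
\[
y_n=x_{n-1},\qquad x_n=(1-\alpha_n)x_{n-1}+\alpha_n\widehat T_n,\qquad\alpha_n=\min\Big\{1,\frac{(1-q)e_{n-1}}{(1-q)^2e_{n-1}+\sigma^2}\Big\}.
\]
\end{theorem}
\begin{proof}
After a translation, $x_0=0$. Put $\mu=1-q$, $A=\mu\Id$ and $B=q\Id-T$, so that $A+B=\Id-T$. We have
\[
\|Tx-Ty\|^2=q^2\|x-y\|^2-2q\scal{Bx-By}{x-y}+\|Bx-By\|^2 .
\]
Thus $T$ is $q$-Lipschitz if and only if $B$ is $\beta$-cocoercive with $\beta=1/(2q)$. The samples correspond through $s_n=qy_n-\widehat T_n$, and $\gamma=1-q$.

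By Corollary \ref{nosur}(ii), the minimax error is $t_N/\mu^2$, where $t_n=\Phi_\infty^n(\mu^2D^2)$. The optimal step equals $\gamma$ exactly when $qt_{n-1}\ge(1-q)\sigma^2$, and then $t_n=q^2t_{n-1}+\mu^2\sigma^2$. Otherwise, $1/t_n=1/t_{n-1}+1/\sigma^2$. Hence $t_n=\mu^2e_n$. Finally, for $\lambda_n\le\gamma$, Algorithm \ref{alg} reads $x_n=(1-\lambda_n)x_{n-1}-(\lambda_n/\mu)s_n$. This is the stated iteration with $\alpha_n=\lambda_n/\mu$.
\end{proof}

\begin{remark} We close with two comparisons.
\begin{enumerate}
\item[(1)] The upper bound in Theorem \ref{fixed} is elementary, and choosing each step to minimize a one-step error bound is a known device \cite{YNS}. The new statement is that, in infinite dimension, no use of momentum, anchoring, averaging or mini-batches can lower this worst-case bound by any amount, for any $N$.
\item[(2)] For $\sigma=0$, we get $e_N=q^{2N}D^2$, in agreement with the classical optimality of the Banach iteration in high dimension \cite{Nem,Sik}. Park and Ryu \cite{PR} found the exact noiseless value for another criterion, the residual $\|x-Tx\|$.
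\end{enumerate}
\end{remark}

\end{document}
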